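# Truncation of neuronal avalanches at the spectral critical point: the largest possible cut-off is of order $N^{3/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In a critical, fully connected network of $N$ two-state excitatory neurones, the distribution of avalanche sizes decays exponentially on a scale, the cut-off, of about $N$ firings. In this paper we ask how large the cut-off can be when the synaptic weights are arbitrary. We consider the non-driven model with linear activation, and call a network critical when its weight matrix has spectral radius one. We prove that the largest cut-off of a critical network is of order $N^{3/2}$, whereas the corresponding scale for durations never exceeds $8(\sqrt N+1)$. We then identify a condition that does confine the cut-off to the system size. If no neurone has total output weight above one, the cut-off is at most $N$ for every directed network, and this value is attained. Finally, among critical networks with total output weights at most $1+\eta$, where $0\le\eta\le1$, the largest cut-off is of order $N+\eta N^{3/2}$.

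## Introduction

The distribution of neuronal avalanche sizes is often reported to end near the number of recording sites [1]. If size counts firings rather than distinct neurones, this needs an explanation, because a neurone can fire many times in one avalanche. Taylor and colleagues [2] proposed one for a fully connected, purely excitatory version of the model of Benayoun et al. [3]. They showed that the tail is governed by the lead eigenvalue of a transition matrix, and found numerically that the resulting cut-off lies near the number of neurones $N$. This agrees with Kessler's calculation for the equivalent susceptible-infected-susceptible (SIS) epidemic [4], whose critical scaling limit was established in [5].

Much less is known about other networks. Larremore et al. [6] used a locally tree-like approximation to locate criticality at $\rho=1$, where $\rho$ is the spectral radius of the weight matrix, but their cut-off diverges at that point. The standard rigorous bound on extinction times [7] is proportional to $1/(1-\rho)$ and diverges too. Simulations and Langevin theory for homogeneous random networks give cut-offs of order $\sqrt N$ in duration and $N$ in size [8]. Above threshold, heterogeneity has been shown to shorten persistence in certain large multi-group populations [9]. On the other hand, feed-forward structure can amplify activity without changing the spectrum [3,10], and chains of critical components change the tail exponents of branching processes [11,12]. Branching processes do not saturate, however, so they have no finite-size cut-off. We are not aware of any study of how large this cut-off can be over all critical networks.

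We therefore address three questions:

1. Does criticality place the cut-off at the system size? If not, how far beyond it can the cut-off lie?
2. Is there a simple condition on the weights that keeps the cut-off at or below $N$, whatever the wiring?
3. How accurately must that condition hold?

Theorems 1, 2 and 3 answer these in turn. The largest cut-off at $\rho=1$ is of order $N^{3/2}$. The cut-off is at most $N$ if every individual neurone has branching ratio at most one. An excess of order $N^{-1/2}$ in the branching ratios is the most that still guarantees a cut-off of order $N$. All our upper bounds hold at every finite $N$ and assume nothing about symmetry, density or mixing.

## The stochastic model

There are $N\ge2$ neurones, each active or quiescent. The weight from neurone $i$ to neurone $j$ is $w_{ij}\ge0$, with $w_{ii}=0$, and $W=(w_{ij})$. There is no external input. When the set of active neurones is $A$, each active neurone recovers at rate $1$, and each quiescent neurone $j$ fires at rate

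$$s_j(A)=\sum_{i\in A}w_{ij}.$$

We write $u(A)=\sum_{j\notin A}s_j(A)$ for the total firing rate, and $A+j$, $A-i$ for the addition or removal of a neurone.

The network is *critical* if $\rho(W)=1$. This is the threshold for linear stability of the quiescent state in the mean field equations. The *branching ratio* of neurone $i$ is its total output weight $\sum_jw_{ij}$. We denote the largest branching ratio by $R(W)$, so that $\rho(W)\le R(W)$.

The critical fully connected network $W^*$ has weights $1/(N-1)$. The critical weights in [2] are $1/N$, which is asymptotically the same.

### Avalanches and their cut-off

An avalanche starts from one active neurone and ends when none is active. Its size $S$ is the number of firings, including the first. Let $J$ be the matrix of jump probabilities between non-empty sets:

$$J(A,A-i)=\frac1{|A|+u(A)},\qquad J(A,A+j)=\frac{s_j(A)}{|A|+u(A)}.$$

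We define the *lead eigenvalue* and the *cut-off* by

$$\lambda=\rho(J)^2,\qquad n_c=\frac1{1-\lambda}.$$

An avalanche of size $n$ has $2n-1$ transitions. If the network is strongly connected, $J$ is irreducible with period two, and so $P(S=n)\sim C\lambda^n$ from every initial neurone, for some $C>0$. For equal weights, $\lambda$ is the lead eigenvalue studied in [2].

For $z\ge1$ and a function $f$ on non-empty sets, with the convention $f(\emptyset)=0$, put

$$L_zf(A)=\sum_{i\in A}\big[zf(A-i)-f(A)\big]+\sum_{j\notin A}s_j(A)\big[f(A+j)-f(A)\big].$$

Let $\Lambda(z)$ be the Perron eigenvalue of $L_z$. The matrix $L=L_1$ generates the process, so the *duration cut-off* is $t_c=-1/\Lambda(1)$.

### Bounding the cut-off with test functions

**Lemma 1.** *If $f>0$ and $L_zf\le cf$, then $\Lambda(z)\le c$. If $f\ge0$, $f\not\equiv0$ and $L_zf\ge cf$, then $\Lambda(z)\ge c$. For $z>1$, $\Lambda(z)$ has the same sign as $n_c-z/(z-1)$.*

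*Proof.* The first two statements are the Collatz–Wielandt bounds.

Write $L_z=D(J_z-I)$, where $D$ is diagonal with entries $|A|+u(A)$, and $J_z$ is $J$ with its recovery entries multiplied by $z$. Conjugation by $z^{|A|/2}$ shows that $J_z$ is similar to $\sqrt z\,J$. Hence $\rho(J_z)=\sqrt{z\lambda}$.

A non-negative Perron vector of $J_z$ satisfies $L_zf=(\rho(J_z)-1)Df$, and one of $L_z$ satisfies $J_zf=f+\Lambda(z)D^{-1}f$. By the Collatz–Wielandt lower bound, $\Lambda(z)\ge0$ if and only if $z\lambda\ge1$, and likewise for strict inequalities. Finally, $z\lambda-1$ has the sign of $n_c-z/(z-1)$. ∎

If $f\ge0$ is increasing under inclusion, then

$$L_zf\le Lf+(z-1)|A|f. \tag{1}$$

Both $n_c$ and $t_c$ are continuous in $W$. In particular, any critical $W$ is the limit as $t\downarrow0$ of the strongly connected critical networks

$$W_t=\frac{W+tW^*}{\rho(W+tW^*)},\qquad\text{for which } R(W_t)\le R(W)+t. \tag{2}$$

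We may therefore construct examples that are not strongly connected.

## The largest cut-off of a critical network

**Theorem 1.** *Every network with $\rho(W)\le1$ satisfies*

$$t_c\le8(\sqrt N+1),\qquad n_c\le1+8N(\sqrt N+1).$$

*There are strongly connected critical networks with*

$$n_c\ge\Big(\sqrt{8/(27\pi)}-o(1)\Big)N^{3/2}\qquad\text{as }N\to\infty.$$

The constant in the lower bound is about $0.307$.

The upper bound rests on two ways of losing activity. If activity is carried by a few influential neurones, it fluctuates strongly and can die out by chance. If it is carried by many, input is wasted on neurones that are already active. We show that a network of $N$ neurones cannot make both effects small.

### A corrected measure of activity

In a given state no input need be wasted, so we add a correction that anticipates future waste. This is in the spirit of the pair corrections long used for the contact process [13]. Let $\sigma(x)=x/(1+x)$.

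**Lemma 2.** *Let $0\le\eta\le1$, and let $a$ be a positive vector with $Wa\le(1+\eta)a$. Define*

$$Y=\sum_{j\in A}a_j,\qquad Z=\sum_{j\in A}a_j\sigma(s_j),\qquad F=Y-\frac Z4,\qquad \Delta=(1+\eta)Y-\sum_{j\notin A}a_js_j.$$

*Then $3Y/4\le F\le Y$ and $\Delta\ge0$. Moreover,*

$$\frac{2-\eta}4\,a_j\le F(A+j)-F(A)\le a_j\qquad(j\notin A), \tag{3}$$

$$LF\le\eta Y-\frac\Delta2-\frac14\sum_{j\notin A}a_js_j\sigma(s_j). \tag{4}$$

*Proof.* Clearly $0\le Z\le Y$ and $LY=\eta Y-\Delta$. Summing over all neurones gives $\sum_ja_js_j=\sum_{i\in A}(Wa)_i\le(1+\eta)Y$. Hence

$$\Delta\ge\sum_{j\in A}a_js_j\ge Z.$$

When $j$ fires,

$$Z(A+j)-Z(A)=a_j\sigma(s_j)+\sum_{l\in A}a_l\big[\sigma(s_l+w_{jl})-\sigma(s_l)\big].$$

This lies between $a_j\sigma(s_j)$ and $a_j+(Wa)_j\le(2+\eta)a_j$, which gives (3).

For $i\in A$ we have $\sigma(s_l)-\sigma(s_l-w_{il})\le w_{il}/(1+s_l)$, and these bounds sum over $i$ to $\sigma(s_l)$. Including the term of the recovering neurone itself, we get $\sum_{i\in A}[Z(A)-Z(A-i)]\le2Z$. Therefore

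$$LZ\ge-2\Delta+\sum_{j\notin A}a_js_j\sigma(s_j),$$

and (4) follows. ∎

### Upper bounds on duration and size

By continuity we may assume $\rho(W)<1$. Then $a=(I-W)^{-1}\mathbf 1$ is positive and $Wa\le a$, so Lemma 2 applies with $\eta=0$. The function $f=\sqrt F$ is positive and increasing.

Fix $A$ and put

$$\theta_j=\frac{a_j}Y,\qquad p_j=s_j\theta_j\quad(j\notin A),\qquad p_0=\frac\Delta Y.$$

Including $p_0$, there are at most $N$ numbers $p_j$. They are non-negative and sum to one.

For each transition $A\to B$, apply the identity $x-1=\frac12(x^2-1)-\frac12(x-1)^2$ to $x=f(B)/f(A)$, and discard the squares that come from recoveries. Using (3), $LF\le0$ and $F\le Y$, we obtain

$$\frac{Lf}f\le\frac{LF}{2Y}-\frac12\sum_{j\notin A}s_j\Big(\sqrt{1+\theta_j/2}-1\Big)^2.$$

Since $(\sqrt{1+\theta/2}+1)^2\le4+\theta$, we have $(\sqrt{1+\theta/2}-1)^2\ge\frac\theta4\,\sigma(\theta/4)$. Together with (4), this gives

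$$-\frac{Lf}f\ge\frac{p_0}4+\frac18\sum_{j\notin A}p_j\big[\sigma(s_j)+\sigma(\theta_j/4)\big].$$

The two terms in brackets represent wasted input and fluctuations. As $\sigma$ is increasing and subadditive, their sum is at least $\sigma(s_j+\theta_j/4)\ge\sigma(\sqrt{p_j})$. Summing over all non-zero $p_j$, including $p_0$, and using the Cauchy–Schwarz inequality twice,

$$-\frac{Lf}f\ge\frac18\sum_j\frac{p_j^2}{\sqrt{p_j}+p_j}\ge\frac1{8\big(\sum_j\sqrt{p_j}+1\big)}\ge\gamma,\qquad\gamma:=\frac1{8(\sqrt N+1)}. \tag{5}$$

Lemma 1 gives $t_c\le1/\gamma$. By (1), $L_zf\le0$ for $z=1+\gamma/N$, and so $n_c\le1+N/\gamma$. These are the upper bounds of Theorem 1.

### A critical core with a read-out population

Take a critical fully connected core of $n$ neurones, where $2\le n<N$, and let $\tau_n$ be its duration cut-off. Its number of active neurones is a birth-death chain. This chain is reversible for the weights $c_k/k$, where $c_1=1$ and $c_{k+1}=c_k(n-k)/(n-1)$. The Rayleigh quotient of the function $k\mapsto k$ gives

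$$\tau_n\ge\frac{\sum_kkc_k}{\sum_kc_k}.$$

Telescoping $c_k-c_{k+1}=c_k(k-1)/(n-1)$ gives $\sum_k(k-1)c_k=n-1$. We also have $c_k\le e^{-(k-2)^2/(2n-2)}$ for $k\ge2$. Hence

$$\tau_n\ge1+\frac{n-1}{2+\sqrt{\pi(n-1)/2}}\sim\sqrt{\frac{2n}\pi}. \tag{6}$$

In particular, the bound on $t_c$ in Theorem 1 is of the right order.

Let each of the other $N-n$ neurones receive weight $H$ from every core neurone and have no output. The network is critical for every $H$. Let $\phi(k)>0$ be the Perron eigenfunction of the core, with $\phi(0)=0$. Put

$$\kappa=1+\frac1{(N-n)\tau_n},\qquad f(A)=\phi(k)\,(z/\kappa)^r,$$

where $z>\kappa$, and $k$ and $r$ count the active core and read-out neurones. For $k\ge1$,

$$\frac{L_zf}f\ge-\frac1{\tau_n}+r(\kappa-1)+(N-n-r)H\Big(\frac z\kappa-1\Big).$$

This is non-negative once $H(z/\kappa-1)\ge\kappa-1$. For $k=0$, $L_zf\ge0$ holds trivially. By Lemma 1, $n_c\ge z/(z-1)$ for large $H$. Letting $z\downarrow\kappa$,

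$$\liminf_{H\to\infty}n_c\ge1+(N-n)\tau_n. \tag{7}$$

Taking $n=\lceil N/3\rceil$ and using (6) and (2) completes the proof of Theorem 1. ∎

The effect is already large at the size $N=800$ used in [2]. With $n=267$, equations (6) and (7) give critical networks with $n_c>6800$.

## Truncation at the system size

The example above is critical as a whole, but its core neurones have large branching ratios. Excluding this restores the cut-off at the system size, with no error term.

**Theorem 2.** *If $R(W)\le1$, then $\lambda\le1-1/N$, that is, $n_c\le N$. A strongly connected network with $R(W)\le1$ attains equality if and only if*

$$w_{ij}+w_{ji}=\frac2{N-1}\qquad\text{for all }i\ne j. \tag{8}$$

Throughout this section we set

$$z=\frac N{N-1},\qquad\bar u_k=\frac{k(N-k)}{N-1},\qquad\bar e_k=\frac{k(k-1)}{N-1},\qquad e(A)=\sum_{j\in A}s_j(A).$$

Thus $e(A)$ is the wasted input, and $u(A)+e(A)\le k=\bar u_k+\bar e_k$ when $|A|=k$. For the function $f(A)=|A|$, direct calculation gives

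$$L_zf(A)=u(A)-\bar u_{|A|}. \tag{9}$$

Suppose (8) holds. The weights then sum to $N$, so every branching ratio equals one and $u(A)=\bar u_{|A|}$. By (9) and Lemma 1, $n_c=N$. This covers $W^*$. It also covers regular tournaments with weights $2/(N-1)$, which have no reciprocal connections.

In other networks the right-hand side of (9) can take both signs, so the test function must be adapted to the network. By continuity, it suffices to prove $\Lambda(z)\le0$ for strongly connected networks.

### Two inequalities

Let $\mu$ and $h$ be positive left and right Perron vectors of $L_z$, normalised so that $\pi=\mu h$ sums to one. We use the elementary half of the Donsker–Varadhan formula [14]. For every $f>0$,

$$\Lambda(z)\le\sum_A\pi(A)\frac{L_zf(A)}{f(A)}, \tag{10}$$

with equality only if $f$ is proportional to $h$.

To see this, put $\chi=f/h$ and $Q(A,B)=\mu(A)L_z(A,B)h(B)$ for $A\ne B$. The right side of (10) exceeds the left by $\sum Q(A,B)[\chi(B)/\chi(A)-1]$. This is at least $\sum Q(A,B)\log[\chi(B)/\chi(A)]$, which vanishes because $Q$ has equal row and column sums. By irreducibility, equality forces $\chi$ to be constant.

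The second inequality expresses the smoothing caused by a random recovery. It is proved in the Appendix.

**Lemma 3.** *Let $1\le k\le N-1$ and $m=N+k+1$. Let $(A,B)$ be uniform among the pairs $A\subset B$ with $|A|=k$ and $|B|=k+1$. If $g,\tilde g>0$ and $\mathbb E g(A)=\mathbb E\tilde g(B)=1$, then*

$$\mathbb E\big[g(A)^{1/m}\,\tilde g(B)^{m/(m+1)}\big]\le1.$$

*Equality requires $g\equiv1$.*

### Proof of the exact bound

Let $P_k$ be the total $\pi$-mass of the sets of size $k$. Let $u_k$ and $e_k$ be the means of $u$ and $e$ under $\pi$, conditional on $|A|=k$. Note that $e_k>0$ for $k\ge2$. For $|A|=k$ define

$$g(A)=\binom Nk\frac{\pi(A)}{P_k},\qquad\varepsilon_k=\frac1{N+k+1},\qquad f(A)=f_k\,g(A)^{\varepsilon_k},$$

where

$$f_1=1,\qquad\frac{f_{k+1}}{f_k}=\frac{k+1}k\Big(\frac{\bar e_{k+1}}{e_{k+1}}\Big)^{\varepsilon_{k+1}}.$$

Put $\delta_k=\bar u_k-u_k$, so that $e_k-\bar e_k\le\delta_k$. The contribution of the sets of size $k$ to (10) has three parts.

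*Firings.* For $k<N$ these contribute

$$P_k\frac{f_{k+1}}{f_k}\binom Nk^{-1}\sum_{|A|=k}\sum_{j\notin A}s_j(A)\,g(A)^{1-\varepsilon_k}g(A+j)^{\varepsilon_{k+1}}.$$

Give the pair $(A,j)$ the mass $s_j(A)/\binom Nk$. Under this measure:

- the integral of $g(A)$ is $u_k$;
- the integral of $g(A+j)$ is $\frac{N-k}{k+1}e_{k+1}=\bar u_k\,e_{k+1}/\bar e_{k+1}$;
- the total mass is $\bar u_k\sum_{i,j}w_{ij}/N\le\bar u_k$.

Hölder's inequality, with weights $1-\varepsilon_k$, $\varepsilon_{k+1}$ and $\varepsilon_k-\varepsilon_{k+1}$, therefore bounds the contribution by

$$P_k\frac{k+1}k\,u_k^{1-\varepsilon_k}\bar u_k^{\varepsilon_k}\le P_k\frac{k+1}k\big[\bar u_k-(1-\varepsilon_k)\delta_k\big]. \tag{11}$$

For $k=N$, both the contribution and this bound are zero.

*Recoveries.* For $k\ge2$ these contribute

$$zkP_k\frac{f_{k-1}}{f_k}\,\mathbb E\big[g(A)^{\varepsilon_{k-1}}g(B)^{1-\varepsilon_k}\big],$$

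where $A\subset B$ is a uniform pair of sizes $k-1$ and $k$. By Lemma 3, the contribution is at most

$$z(k-1)P_k\Big(\frac{e_k}{\bar e_k}\Big)^{\varepsilon_k}\le P_k\Big[z(k-1)+\frac Nk\varepsilon_k\delta_k\Big]. \tag{12}$$

Here we used $x^\varepsilon\le1+\varepsilon(x-1)$ and $z(k-1)/\bar e_k=N/k$. For $k=1$ the contribution is zero, and the final bound still holds because $\delta_1\ge0$.

*Diagonal terms.* These contribute $-P_k(k+\bar u_k-\delta_k)$.

Adding the three parts,

$$\Lambda(z)\le\sum_kP_k\Big\{\Big[z(k-1)+\frac{\bar u_k}k-k\Big]+\frac{\delta_k}k\big[(N+k+1)\varepsilon_k-1\big]\Big\}.$$

Both square brackets vanish. Hence $\Lambda(z)\le0$ and $n_c\le N$.

Finally, suppose $n_c=N$, so that every inequality above is an equality. Lemma 3 forces $g\equiv1$, and (12) forces $e_k=\bar e_k$ for $k\ge2$. Thus $f(A)=|A|$. Equality in (10) gives $L_zf=0$, so $u(A)=\bar u_{|A|}$ by (9). Sets of size one show that every branching ratio equals one, and sets of size two then give (8). ∎

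## Crossover between the two regimes

Let $M(N,\eta)$ be the supremum of $n_c$ over strongly connected critical networks of $N$ neurones with $R(W)\le1+\eta$. Theorem 2 says that $M(N,0)=N$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $N\ge2$ and $\eta\ge0$,*

$$c\big(N+\min(\eta,1)N^{3/2}\big)\le M(N,\eta)\le C\big(N+\min(\eta,1)N^{3/2}\big).$$

*The upper bound applies to every network with $\rho(W)\le1$ and $R(W)\le1+\eta$.*

By Theorem 1 and monotonicity in $\eta$, we need only treat $\eta\le1$.

### Limits on amplification

Assume again that $\rho(W)<1$, and let $f$ and $\gamma$ be as in (5). Let $G$ be the function $F$ of Lemma 2 for $a=\mathbf1$, and write $k=|A|$.

The numbers $\Delta$ and $s_j$ ($j\notin A$) are at most $N$ in number and sum to $(1+\eta)k\ge k$. Since $x\sigma(x)=x^2/(1+x)$, inequality (4) and Cauchy–Schwarz give

$$LG\le\eta k-\frac{k^2}{4(N+k)}\le\eta k-\frac{k^2}{8N}.$$

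By (3), $G$ is increasing and its jumps have size at most one. The total jump rate is at most $3k$. Put $g=\exp(G/\sqrt N)$ on non-empty sets, and $K=8\eta N+24\sqrt N$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\frac{Lg}g\le\frac{LG}{\sqrt N}+\frac{3k}N\le\frac{k(K-k)}{8N^{3/2}}\le\frac{K(K-k)}{8N^{3/2}}.$$

The convention $g(\emptyset)=0$ only lowers the left side.

Choose $t$ with $t/(1-t)=8N^{3/2}\gamma/K^2$. This ratio is less than one, so $0<t<1/2$. The function $v=f^{1-t}g^t$ is increasing. Applying the weighted arithmetic-geometric mean inequality to each transition,

$$\frac{Lv}v\le(1-t)\frac{Lf}f+t\frac{Lg}g\le-(1-t)\frac{\gamma k}K\le-\frac{\gamma k}{2K}.$$

By (1), $L_zv\le0$ for $z=1+\gamma/(2K)$. Lemma 1 now gives the required upper bound,

$$n_c\le1+128(\sqrt N+1)(\eta N+3\sqrt N).$$

### A chain of critical modules

We already know that $M(N,\eta)\ge N$, so we may assume $N\ge16$ and $\eta>0$. We build a chain in which each module holds the next at twice its own level of activity.

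Put $b_0=\lfloor\sqrt N/2\rfloor$ and $b_l=2^lb_0$. Let $m$ be the largest positive integer with $b_m\le\eta N/44$, or $m=0$ if there is none. In either case $b_m>\eta N/88$. Take modules $0,\dots,m$ of sizes

$$n_0=2b_0^2,\qquad n_l=\lceil10b_l/\eta\rceil\quad(l\ge1).$$

Module $0$ uses at most $N/2$ neurones. The others, if present, use at most $22b_m/\eta\le N/2$. Any remaining neurones are left isolated.

Within module $l$ all weights are $1/(n_l-1)$. Each neurone of module $l-1$ also sends weight $\eta/n_l$ to each neurone of module $l$. There are no other connections. The matrix is block triangular, so $\rho(W)=1$, and clearly $R(W)\le1+\eta$.

Let $k_l$ be the number of active neurones in module $l$, and let $U_l$ be the total firing rate there. Suppose that $k_l>b_l$ for every $l$. We claim that

$$U_l\ge k_l(1-1/b_l)\qquad\text{whenever }k_l<2b_l. \tag{13}$$

For $l=0$ this follows from $U_0\ge k_0(1-k_0/n_0)$. For $l\ge1$ we have $k_{l-1}>k_l/4$, and so

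$$U_l\ge\Big(1-\frac{k_l}{n_l}\Big)(k_l+\eta k_{l-1})\ge k_l\Big(1-\frac\eta5\Big)\Big(1+\frac\eta4\Big)\ge k_l.$$

Define $\Phi(A)=\prod_l\phi_{b_l}(k_l)$, where

$$\phi_b(k)=\begin{cases}0,&k\le b,\\ 1-\cos\big(\pi(k-b)/b\big),&b\le k\le2b,\\ 2,&k\ge2b.\end{cases}$$

Where $\Phi>0$, the ratio $L\Phi/\Phi$ is a sum of one term per module. Dropping the index $l$, this term is

$$\frac{U[\phi_b(k+1)-\phi_b(k)]-k[\phi_b(k)-\phi_b(k-1)]}{\phi_b(k)}. \tag{14}$$

Let $d=2-2\cos(\pi/b)$, so that $4/b^2\le d\le\pi^2/b^2$. For $b<k<2b$, the second difference of $\phi_b$ is $d(1-\phi_b(k))$, and its first difference lies in $[0,\pi/b]$. By (13), the numerator of (14) is then at least

$$k\big[d(1-\phi_b(k))-\pi/b^2\big]\ge-kd\,\phi_b(k).$$

The numerator equals $-kd/2$ at $k=2b$ and vanishes for $k>2b$. In every case (14) is at least $-2\pi^2/b$. Summing over the modules gives $L\Phi\ge-(4\pi^2/b_0)\Phi$.

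Since $|A|>b_m$ wherever $\Phi>0$,

$$J\Phi=\Phi+\frac{L\Phi}{|A|+u(A)}\ge\Big(1-\frac{4\pi^2}{b_0b_m}\Big)\Phi.$$

This also holds trivially where $\Phi=0$. The Collatz–Wielandt bound gives $1-\lambda\le2(1-\rho(J))\le8\pi^2/(b_0b_m)$. As $b_0\ge\sqrt N/4$, we conclude that

$$n_c\ge\frac{\eta N^{3/2}}{2816\,\pi^2}.$$

Carrying out the construction with $\eta/2$ and then applying (2) gives strongly connected examples with $R\le1+\eta$. This completes the proof of Theorem 3. ∎

## Discussion

In a fully connected network, two notions of balance coincide: the network has spectral radius one, and each neurone has branching ratio one. Our results separate their effects. The first limits the duration cut-off to order $\sqrt N$. The second limits the size cut-off to $N$. The explanation of truncation proposed in [2] therefore extends, as a sharp upper bound, to every wiring that is balanced neurone by neurone. It does not follow from spectral criticality alone.

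The distinction matters even for weak heterogeneity. By Theorem 3, any fixed excess in the branching ratios allows critical networks whose cut-off is of order $N^{3/2}$. Within this model, a cut-off above $N$ proves that some neurone has branching ratio above one. A cut-off above $1+8N(\sqrt N+1)$ proves that $\rho(W)>1$.

### Activation function and inhibition

The upper bounds do not depend on linearity. Suppose neurone $j$ fires at any rate not exceeding $s_j(A)$, as happens with a saturating activation function such as $\tanh$, or when inhibition is added to the excitatory weights $W$. The standard coupling with shared recovery clocks keeps the active set inside that of the linear model. Sizes and durations are then no larger, so the same bounds on their exponential decay scales apply.

### Scope of the results

The quantities $n_c$ and $t_c$ describe the eventual exponential decay of the tails. The prefactors depend on the network, and we have not bounded them. We have also taken criticality to mean $\rho(W)=1$. On lattices and other sparse networks the stochastic transition can occur at $\rho(W)>1$, where our bounds do not apply. Finally, Theorem 1 places the largest cut-off asymptotically between $0.307N^{3/2}$ and $8N^{3/2}$. We have not determined the optimal constant.

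## Appendix - Proof of Lemma 3

We first prove a logarithmic Sobolev inequality, using the induction of Lee and Yau [15] with the explicit constant that we need. We then deduce a bound for a single recovery. For this kind of passage to discrete time, see [16].

Write $\operatorname{Ent}(X)=\mathbb E[X\log X]-\mathbb EX\log\mathbb EX$ and $\omega(p)=\sqrt{p(1-p)}$. The two-point inequality [17, Theorem A.2] states that if $X$ takes the values $x_1$ and $x_0$ with probabilities $p$ and $q=1-p$, then

$$\operatorname{Ent}(X^2)\le pq\,\frac{\log p-\log q}{p-q}\,(x_1-x_0)^2,$$

with the limiting value at $p=q$. The logarithmic mean is at least the geometric mean, so the coefficient is at most $\omega(p)$.

For a positive function $\psi$ on sets of size $k$, let $\mathcal D=\mathbb E[(\psi(A)-\psi(A'))^2]$, where $(A,A')$ is a uniform ordered pair of such sets with $|A\cap A'|=k-1$. Set $\mathcal D=0$ if $k=0$ or $k=N$. We claim that

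$$\operatorname{Ent}(\psi^2)\le C_{N,k}\,\mathcal D,\qquad C_{N,k}=(N-1)\,\omega(k/N). \tag{15}$$

This is trivial for $k=0$ and $k=N$. Otherwise we use induction on $N$. Fix a neurone $x$ and put $p=k/N$. Let $x_1^2$ and $x_0^2$ be the means of $\psi^2$ given $x\in A$ and $x\notin A$, with $x_0,x_1>0$.

Let $\mathcal D_x^{11}$, $\mathcal D_x^{00}$ and $\mathcal D_x^{10}$ be the means of $(\psi(A)-\psi(A'))^2$ given $x\in A\cap A'$, $x\notin A\cup A'$ and $x\in A\setminus A'$ respectively. Under the last conditioning, $A$ is uniform among the sets containing $x$, and $A'$ is uniform among the others. Minkowski's inequality therefore gives $(x_1-x_0)^2\le\mathcal D_x^{10}$.

The chain rule for entropy, the induction hypothesis and the two-point inequality now yield

$$\operatorname{Ent}(\psi^2)\le p\,C_{N-1,k-1}\mathcal D_x^{11}+q\,C_{N-1,k}\mathcal D_x^{00}+\omega(p)\mathcal D_x^{10}.$$

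A term whose conditioning event is empty has coefficient zero and is omitted. By symmetry, each remaining conditional mean averages over $x$ to $\mathcal D$. Since $\omega$ is concave and $p\frac{k-1}{N-1}+q\frac k{N-1}=p$, the coefficients sum to at most $(N-1)\omega(p)$. This proves (15).

Now let $m=N+k+1$. The arithmetic-geometric mean inequality, applied to $k(N-k)/(k+1)$ and $k+1$, gives

$$C_{N,k}\le\frac{N-1}N\cdot\frac{kN+2k+1}{2(k+1)}<\frac{kN+k+1}{2(k+1)}\le\frac{km}{2(k+1)}. \tag{16}$$

Put $\psi=g^{(m+1)/(2m)}$, $V=\mathbb E\psi^2$ and $T\psi(B)=\mathbb E[\psi(A)\mid B]$. Two independent uniform $k$-subsets of $B$ differ with probability $k/(k+1)$, and when they differ they are distributed as $(A,A')$. Hence, by (15) and (16),

$$\mathbb E(T\psi)^2=V-\frac k{2(k+1)}\mathcal D\le V-\frac1m\operatorname{Ent}(\psi^2). \tag{17}$$

The inequality is strict unless $\psi$ is constant.

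Jensen's inequality under the density $\psi^2/V$ gives

$$1=\mathbb Eg=\mathbb E\big[\psi^2\,\psi^{-2/(m+1)}\big]\ge V\exp\Big(-\frac{\mathbb E[\psi^2\log\psi^2]}{(m+1)V}\Big).$$

This rearranges to $\operatorname{Ent}(\psi^2)\ge mV\log V$. Substituting in (17), we get $\mathbb E(T\psi)^2\le V-V\log V\le1$.

Finally, conditional Jensen and Hölder's inequality give

$$\mathbb E\big[g(A)^{1/m}\tilde g(B)^{m/(m+1)}\big]\le\mathbb E\big[(T\psi)^{2/(m+1)}\tilde g^{\,m/(m+1)}\big]\le\big(\mathbb E(T\psi)^2\big)^{1/(m+1)}\le1.$$

Equality requires $\psi$ to be constant, that is, $g\equiv1$. ∎
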